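\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\X}{\mathbb{X}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\rd}{\mathrm{d}}
\newcommand{\eps}{\varepsilon}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\FI}{\mathrm{FI}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\leb}{\mathfrak{m}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cB}{\mathcal{B}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator*{\argmax}{argmax}

\title{Optimal estimation of symmetric many-body potential energy from single-trajectory data under a uniform log-Sobolev inequality}
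\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how far permutation symmetry removes the curse of dimensionality when the potential energy of $N$ diffusing particles on the torus $\T^d$ is estimated from one stationary trajectory of length $T$. The potential need not be parametric, pairwise, or of bounded body order. We assume that the forces have mean-field scaling, with integer smoothness $s\ge1$ in the positions and $r\ge s$ in the empirical measure, and that the Gibbs measure satisfies a log-Sobolev inequality uniformly in $N$. For $N>r$ and $1\le T\le e^{cN}$, we show that the minimax mean squared error of the force on a particle is
\[
\sum_{k=1}^{r}N^{1-k}\big(TN^{2-k}\big)^{-\frac{2s}{2s+kd}}+N^{-r}\big(\log NT\big)^{-r-\frac{2s}{d}},
\]
up to constants independent of $N$ and $T$. Maximum likelihood over a finite sieve attains this rate. As $T$ grows, the effective dimension passes through $d,2d,3d,\dots$ until the logarithmic term takes over. In particular, accuracy $N^{-a}$ is attainable in time polynomial in $N$ if and only if $a\le r/2$.
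\end{abstract}

\section{Introduction}\label{sec:intro}

Systems of many exchangeable particles serve as models for fluids, swarms and the training of wide neural networks, and one often wants to recover their laws of motion from data. With $N$ particles in dimension $d$, this is a drift estimation problem in dimension $Nd$, where general nonparametric theory promises almost nothing. For a quadratic pair potential, Chen~\cite{Chen} proved that the maximum likelihood estimator (MLE) has error of order $(NT)^{-1/2}$, simultaneously in $N$ and in the observation time $T$, and attributed this escape from the curse of dimensionality to the symmetry of the particles. That model is also parametric and pairwise, so it does not reveal what symmetry achieves by itself.

Here we keep the symmetry and the mean-field scaling, and drop the other two restrictions. For smooth systems on the torus that satisfy a uniform log-Sobolev inequality, we find the optimal rate jointly in $N$ and $T$, up to times exponentially large in $N$.

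\subsection{Symmetric $N$-particle systems}

Let $\T^d=\R^d/\mathbb Z^d$ and $\X=(\T^d)^N$. We observe one path $(X_t)_{0\le t\le T}$ of
\begin{equation}\label{eq:sde}
\rd X^i_t=-\nabla_iU(X^1_t,\dots,X^N_t)\,\rd t+\sqrt2\,\rd W^i_t,\qquad i=1,\dots,N,
\end{equation}
where the $W^i$ are independent standard Brownian motions. The unknown potential energy $U:\X\to\R$ is \emph{symmetric}, that is, invariant under permutations of the particles. The process is reversible for the Gibbs measure $\mu_U(\rd x)\propto e^{-U(x)}\rd x$.

To express the mean-field scaling, let $D_if(x)=f(x)-f(x_1,\dots,x_{i-1},0,x_{i+1},\dots,x_N)$. Throughout the paper we fix integers $1\le s\le r$ and a number $L>0$, and we take $N>r$. Let $\cS_N$ be the set of symmetric $U\in C^{s+1}(\X)$ such that
\begin{equation}\label{eq:class}
|\partial^\alpha D_1\cdots D_kU|\le LN^{1-k},\qquad 1\le k\le r+1,
\end{equation}
for every multi-index $\alpha$ in the variables $x_1,\dots,x_k$ with $|\alpha|\le s+1$. Thus the joint effect of $j\le r$ particles on the force felt by another particle is $O(N^{-j})$ in $C^s$. Since one particle carries mass $1/N$, this is a finite-$N$ way of saying that the force has $r$ derivatives in the empirical measure.

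There are two basic examples. The first is a $k$-body potential
\begin{equation}\label{eq:kbody}
U(x)=N^{1-k}\sum_{|S|=k}w(x_S),\qquad w\text{ symmetric}.
\end{equation}
It satisfies \eqref{eq:class} for every $r$ with $L=2^k\|w\|_{C^{s+1}}$, because $D_1\cdots D_j$ annihilates all terms except the at most $N^{k-j}$ with $S\supset\{1,\dots,j\}$. The second is a nonlinear energy $N\Phi(N^{-1}\sum_i\varphi(x_i))$, where $\varphi$ takes values in a normed space and $\varphi,\Phi$ are smooth with bounded derivatives. The training objective of a two-layer network with a smooth loss has this form. Here \eqref{eq:class} follows from the identity
\begin{equation}\label{eq:diff}
D_1\cdots D_k\,\Phi\Big(\sum_{i=1}^N\varphi(x_i)\Big)=\int_{[0,1]^k}\Phi^{(k)}\Big(z+\sum_{i\le k}t_i\tilde\varphi(x_i)\Big)\big[\tilde\varphi(x_1),\dots,\tilde\varphi(x_k)\big]\,\rd t
\end{equation}
applied to $\varphi/N$, where $\tilde\varphi=\varphi-\varphi(0)$ and $z=k\varphi(0)+\sum_{i>k}\varphi(x_i)$.

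Fix also $A\ge1$. Our model $\cU_N$ consists of those $U\in\cS_N$ that satisfy the log-Sobolev inequality
\begin{equation}\label{eq:lsi}
\int f^2\log f^2\,\rd\mu_U\le A\int|\nabla f|^2\,\rd\mu_U\qquad\text{whenever }\int f^2\,\rd\mu_U=1.
\end{equation}
With $A$ independent of $N$, this is a standard way of excluding phase transitions~\cite{DGPS}. Such inequalities have been proved for weak interactions~\cite{GLWZ} and for energies that are convex in the measure~\cite{CNZ,Wang}. Lemma~\ref{lem:small} shows that \eqref{eq:lsi} is automatic for small $L$, and Proposition~\ref{prop:meta} shows that it cannot simply be omitted for large $L$.

We measure the error by the mean squared force per particle at a fresh equilibrium configuration. The minimax risk is
\begin{equation}\label{eq:risk}
\cR(N,T)=\inf_{\hat F}\sup_{U\in\cU_N}\E_U\Big[\frac1N\int|\hat F-\nabla U|^2\,\rd\mu_U\Big],
\end{equation}
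where $X_0\sim\mu_U$ and $\hat F$ ranges over all vector fields on $\X$ computed measurably from the path. By Girsanov's theorem, this loss is four times the relative entropy, per particle and per unit time, of the true dynamics with respect to the fitted dynamics.

\subsection{Beyond the decoupled mean-field limit}\label{sec:informal}

The following informal picture explains the rate. In the mean-field limit the particles are independent with a common law $m$, and each feels a force that depends only on its own position. Estimating that force is a $d$-dimensional problem with sample size $NT$.

At finite $N$, the empirical measure fluctuates around $m$ on the scale $N^{-1/2}$. Expand the force in these fluctuations. The term of degree $k-1$ has size $N^{-(k-1)/2}$ and is described by a kernel in $kd$ variables. It is seen with effective sample size $NT\cdot N^{1-k}$, which suggests the squared error
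\begin{equation}\label{eq:epsk}
\eps_k^2=N^{1-k}\big(TN^{2-k}\big)^{-\frac{2s}{2s+kd}},\qquad k=1,\dots,r.
\end{equation}
After $r$ terms there is a remainder of size $N^{-r/2}$, which can depend nonlinearly on arbitrarily many fluctuation modes. Symmetry still limits its complexity, but only enough to give logarithmic progress in $T$. Most of our work goes into finding the exact complexity of this remainder, and into passing from independent particles to the Gibbs measure without loss.

\subsection{Existing literature}

Likelihood inference for parametric mean-field systems goes back to~\cite{Kas}. Joint behaviour in $N$ and $T$ is studied in~\cite{Chen} for quadratic potentials on $\R^d$, and in~\cite{SKPP} for online estimators. Nonparametric drift estimation is treated in~\cite{DH}, and by maximum likelihood on the torus in~\cite{YCY}. In these two works $T$ is fixed and the drift is evaluated along the limiting measure flow, so the rates correspond to the term $k=1$ in \eqref{eq:epsk}. The recovery of a pair kernel is studied, among other places, in~\cite{LMT,BPZ,PZ}. Methods for fitting general measure-dependent or many-body forces are proposed in~\cite{LYS,Gut}.

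For reversible diffusions in a fixed dimension, optimal rates are given in~\cite{GR}. For regression with independent data, invariance under a finite group asymptotically multiplies the sample size by the order of the group~\cite{BVB,TJ}. For permutations of $N$ points the exponent in those rates still involves the full dimension. Dimension-free counts of symmetric polynomials, and approximation rates for analytic symmetric functions, are obtained in~\cite{BDOT}. We know of no earlier minimax rate for many-body potentials that is uniform in $N$ and $T$.

Several of our tools are adapted from elsewhere. The oracle inequality combines the argument of Barron and Cover~\cite{BC} with the link between transport inequalities and Feynman--Kac semigroups~\cite{GLWY}. Comparison of a mean-field Gibbs measure with a product measure at bounded cost goes back at least to~\cite{BZ}. Iterated Efron--Stein inequalities are standard in higher-order concentration~\cite{BGS}, and Lemma~\ref{lem:count} is a partition-function count of the kind used in~\cite{BDOT}. The hardest potentials are built from Derrida's random energy model~\cite{Der}, which we analyse with a discrete form of the integration by parts used for spin glasses~\cite{Tal}.

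\subsection{Notation}

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the spectral norm, $\|f\|_{C^s}=\max_{|\alpha|\le s}\sup|\partial^\alpha f|$, and $\|\cdot\|_\nu$ for the norm of $L^2(\nu)$. Lebesgue measure on $\X$ is $\leb$. Relative entropy is $\KL$, the quadratic Wasserstein distance is $W_2$, and $\FI(\nu|\mu)=\|\nabla\log(\rd\nu/\rd\mu)\|_\nu^2$. Let $\cB=\{v\in C^{s+1}(\T^d):\|v\|_{C^{s+1}}\le L\}$. The positive constants $c,C$, and those implicit in $\asymp$, depend only on $(d,r,s,L,A)$ unless stated otherwise.

By \eqref{eq:class} with $k=1,2$, every $U\in\cS_N$ has first partial derivatives bounded by $L$, and
\begin{equation}\label{eq:hess}
|U(x)-U(0)|\le LN,\qquad\|\nabla^2U(x)\|\le2dL.
\end{equation}
We use the classical bound $C(1+\delta^{-n/s})$ for the logarithm of the $\delta$-covering number, in the uniform norm, of a fixed ball of $C^s(\T^n)$ \cite[Theorem 2.7.1]{vdVW}.

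\section{Maximum likelihood estimation}\label{sec:mle}

Conditionally on $X_0$, the log-likelihood of a potential $V$ relative to the zero potential is
\[
\ell(V)=-\frac12\int_0^T\nabla V(X_t)\cdot\rd X_t-\frac14\int_0^T|\nabla V(X_t)|^2\,\rd t.
\]
Given a finite set $\cV$ of symmetric potentials, called the sieve, the MLE is
\begin{equation}\label{eq:mle}
\hat U\in\argmax_{V\in\cV}\ell(V).
\end{equation}

\begin{rem}[On the estimator]
It\^o's formula gives $\ell(V)=\frac12(V(X_0)-V(X_T))+\int_0^T(\frac12\Delta V-\frac14|\nabla V|^2)(X_t)\,\rd t$, so $\hat U$ does not use the labels of the particles. Our sieve depends on $(N,T,d,r,s,L,A)$ and is very large. We make no claim about adaptation or computational cost.
\end{rem}

The next lemma, proved in Section~\ref{sec:decouple}, reduces the upper bound to an approximation problem.

\begin{lem}[Oracle inequality]\label{lem:oracle}
Let $U\in\cU_N$ and $X_0\sim\nu_0$. If every $V\in\cV$ is $C^2$ with $\|\nabla^2V\|\le2dL$, then
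\[
\E\|\nabla\hat U-\nabla U\|_{\mu_U}^2\le C\Big(\min_{V\in\cV}\|\nabla V-\nabla U\|_{\mu_U}^2+\frac{\log|\cV|+\KL(\nu_0|\mu_U)}{T}\Big).
\]
\end{lem}

The norm on the right depends on the unknown potential. We shall show that it is dominated by an $L^q$ norm for independent particles, with constants free of $N$. The sieve can then be built by Hoeffding's decomposition.

\section{Rate of convergence}\label{sec:rate}

With $\eps_k$ as in \eqref{eq:epsk}, put
\[
\Psi(N,T)=\sum_{k=1}^r\eps_k^2+N^{-r}\big(\log NT\big)^{-r-2s/d}.
\]

\begin{thm}\label{thm:main}
Fix integers $d\ge1$ and $1\le s\le r$, and numbers $L>0$ and $A\ge1$. Let $\cU_N$ be the class of symmetric potentials satisfying \eqref{eq:class} and \eqref{eq:lsi}. There are positive constants $c,C,c_0,C_0$, depending only on $(d,r,s,L,A)$, such that the following hold for all $N>r$ and $T\ge1$.
\begin{itemize}
\item[(i)] There is a sieve for which the MLE \eqref{eq:mle}, computed from a stationary trajectory, satisfies
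\[
\sup_{U\in\cU_N}\E_U\frac1N\|\nabla\hat U-\nabla U\|_{\mu_U}^2\le C\,\Psi(N,T).
\]
If $T\ge C_0\log N$, the same bound holds for every initial law, with the MLE computed on $[T/2,T]$.
\item[(ii)] If $T\le e^{c_0N}$, then $\cR(N,T)\ge c\,\Psi(N,T)$.
\end{itemize}
In particular, $\cR(N,T)\asymp\Psi(N,T)$ for $1\le T\le e^{c_0N}$.
\end{thm}

We make three comments before giving the proof.

First, the rate has a cascade of transitions. Let $n_k=N^{2k+k(k+1)d/(2s)}$. Then $\eps_k\ge\eps_{k+1}$ exactly when $NT\le n_k$, and both equal $N^{-k}$ at $NT=n_k$. So, as long as the last term of $\Psi$ is negligible, the problem has effective dimension $kd$ for $n_{k-1}\le NT\le n_k$. The lower bound $\eps_k^2$ uses only $k$-body potentials, so in that range prior knowledge that the body order is at most $k$ would not improve the rate. For example, if $r\ge2$ and $T\le N^{1+d/s}$, then $\cR(N,T)\asymp(NT)^{-2s/(2s+d)}$, which is the rate for $N$ particles that do not interact at all.

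Second, the theorem locates the accuracy at which the curse of dimensionality returns. Already for $r=s=1$ it reads
\[
\cR(N,T)\asymp(NT)^{-2/(2+d)}+N^{-1}(\log NT)^{-1-2/d},\qquad 1\le T\le e^{c_0N}.
\]

\begin{cor}[Observation time]\label{cor:time}
In the setting of Theorem~\ref{thm:main}, fix $a>0$ and let $T_*=\inf\{T\ge1:\cR(N,T)\le N^{-2a}\}$. As $N\to\infty$, with constants that may depend on $a$,
\begin{align*}
T_*&\asymp\max\big\{1,\;N^{2a-1+k(2a-k+1)d/(2s)}\big\},\quad k=\lceil a\rceil,&&\text{if }a\le r/2,\\
\log T_*&\asymp N^{(2a-r)/(r+2s/d)},&&\text{if }r/2<a<r+s/d.
\end{align*}
Hence $T_*$ is bounded by a polynomial in $N$ if and only if $a\le r/2$.
\end{cor}

\begin{proof}
We have $\eps_k\le N^{-a}$ if and only if $NT\ge N^{2a+k(2a-k+1)d/(2s)}$, and this exponent is largest at $k=\lceil a\rceil$. Each $\eps_k$ is proportional to a negative power of $T$, so the constants in the theorem change the threshold by a constant factor. If $a\le r/2$, the last term of $\Psi$ is $o(N^{-2a})$. In the second case that term is of order $N^{-2a}$ when $\log NT\asymp N^{(2a-r)/(r+2s/d)}=o(N)$, and the other terms are then negligible. Finally, $T_*$ is nondecreasing in $a$.
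\end{proof}

Third, some hypothesis against metastability is needed. We have $\Psi=o(1/N)$ when $T/N^{d/(2s)}\to\infty$. Without \eqref{eq:lsi}, even an exponentially long trajectory may fail to reach this level.

\begin{prop}\label{prop:meta}
If $L$ is large enough in terms of $(d,r,s)$ and $1\le T\le ce^N$, then the risk \eqref{eq:risk} with $\cS_N$ in place of $\cU_N$ is at least $c/N$.
\end{prop}

The proposition is proved at the end of Section~\ref{sec:lower}.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
(i) Put $\eps^2=\sum_{k\le r}\eps_k^2$. By \eqref{eq:epsk},
\begin{equation}\label{eq:balance}
(\eps^2N^{k-1})^{-kd/(2s)}\le(\eps_k^2N^{k-1})^{-kd/(2s)}=NT\eps_k^2,\qquad NT\eps_1^2=(NT)^{d/(2s+d)}\ge1.
\end{equation}
We construct a sieve with Hessians bounded by $2dL$ such that
\begin{equation}\label{eq:sieve}
\log|\cV|\le CNT\eps^2,\qquad\sup_{U\in\cU_N}\min_{V\in\cV}\|\nabla V-\nabla U\|_{\mu_U}^2\le CN\Psi(N,T).
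\end{equation}
Let $\delta=\max(\eps,N^{-1/2})$, and let $\cB_\delta\subset\cB$ be a $\delta$-net of $\cB$ for the seminorm $\sup|\nabla v|$. We can take $\log|\cB_\delta|\le C(1+\eps^{-d/s})\le CNT\eps^2$. For $U\in\cU_N$, let $v_U\in\cB$ be given by Lemma~\ref{lem:decouple}, and choose $v\in\cB_\delta$ within distance $\delta$ of $v_U$.

If $\eps\ge N^{-1/2}$, take $\cV=\{\sum_iv(x_i):v\in\cB_\delta\}$. Lemma~\ref{lem:decouple}(a) then gives \eqref{eq:sieve}.

If $\eps<N^{-1/2}$, apply Lemma~\ref{lem:entropy} for each $v\in\cB_\delta$, with $M=\max(M_0,c\log NT)$. Here $c$ is so small that the term $e^{CM}$ in that lemma is at most $C(NT)^{d/(2s+d)}$. Let $\cV$ contain one potential from each class of each of the resulting partitions. The first bound in \eqref{eq:sieve} follows from \eqref{eq:balance}. For the second, let $U'$ represent the class of $U$ in the partition attached to $v$, and let $m\propto e^{-v}$. By Lemmas~\ref{lem:decouple}(b) and~\ref{lem:entropy},
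\[
\|\nabla U'-\nabla U\|_{\mu_U}^2\le C\|\nabla U'-\nabla U\|^2_{L^q(m^{\otimes N})}\le CN\big(\eps^2+N^{-r}M^{-r-2s/d}\big)\le CN\Psi(N,T).
\]
Lemma~\ref{lem:oracle} and \eqref{eq:sieve} give the bound for a stationary trajectory.

Now let $\nu_t$ be the law of $X_t$ for an arbitrary initial law. We claim that $\KL(\nu_1|\mu_U)\le CN$. By convexity it suffices to treat a deterministic starting point. Let $\gamma$ be the law at time $1$ of the process without drift from that point. Girsanov's theorem gives $\KL(\nu_1|\gamma)\le\frac14\sup|\nabla U|^2\le CN$. The density of $\gamma$ is at most $C^N$, so $\log(\rd\gamma/\rd\mu_U)\le CN$ by \eqref{eq:hess}. This proves the claim. By \eqref{eq:lsi}, relative entropy decays at rate $4/A$, so $\KL(\nu_{T/2}|\mu_U)\le1$ when $T\ge C_0\log N$. Apply Lemma~\ref{lem:oracle} on $[T/2,T]$ and use $1\le NT\eps^2$.

(ii) Lemma~\ref{lem:kbody} gives $\cR\ge c\eps_1^2$, and $\cR\ge c\eps_k^2$ whenever $NT\ge N^{k-1}$. If $NT<N^{k-1}$, then $NT\eps_k^2=(TN^{2-k})^{kd/(2s+kd)}<1\le NT\eps_1^2$, so again $\cR\ge c\eps_k^2$. Lemma~\ref{lem:floor} gives the last term of $\Psi$ for $N\ge N_0$. For $N<N_0$ and $T\le e^{c_0N}$, both $N$ and $T$ are bounded, and that term is at most $C\eps_1^2$.
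\end{proof}

\section{Technical lemmas}\label{sec:tech}

\subsection{Likelihood and decoupling bounds}\label{sec:decouple}

We use the basic facts on log-Sobolev inequalities from~\cite[Chapter 5]{BGL}. By \eqref{eq:lsi} and the Otto--Villani theorem~\cite{OV}, every $U\in\cU_N$ and every probability measure $\nu$ satisfy
\[
W_2^2(\nu,\mu_U)\le A\,\KL(\nu|\mu_U)\le\tfrac14A^2\,\FI(\nu|\mu_U).
\]
Let $G$ be a $4dL$-Lipschitz vector field on $\X$. Taking an optimal coupling, we get
\begin{equation}\label{eq:transport}
\big|\,\|G\|_\nu-\|G\|_{\mu_U}\big|\le4dL\sqrt{A\,\KL(\nu|\mu_U)}\le2dLA\sqrt{\FI(\nu|\mu_U)}.
\end{equation}
By \eqref{eq:hess}, this applies to the difference of the gradients of any two potentials considered below.

\begin{proof}[Proof of Lemma~\ref{lem:oracle}]
Write $\mu=\mu_U$. Fix $V\in\cV$, and put $G_V=\nabla V-\nabla U$, $Z=-2^{-1/2}\int_0^TG_V(X_t)\cdot\rd W_t$ and $Q=\frac12\int_0^T|G_V(X_t)|^2\,\rd t$. Then $Q$ is the quadratic variation of $Z$, and $\ell(V)-\ell(U)=Z-Q/2$. Under the stationary law, the Cauchy--Schwarz inequality and the Feynman--Kac formula give
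\[
\E_\mu e^{(\ell(V)-\ell(U))/4}\le\big(\E_\mu e^{Z/2-Q/8}\big)^{1/2}\big(\E_\mu e^{-Q/8}\big)^{1/2}\le e^{-T\lambda/2},
\]
where $\lambda=\inf\{\|\nabla f\|_\mu^2+\frac1{16}\|G_V\|_{f^2\mu}^2:\|f\|_\mu=1\}$. By \eqref{eq:transport}, $\|G_V\|_\mu\le\|G_V\|_{f^2\mu}+C\|\nabla f\|_\mu$. Hence $\lambda\ge2c\|G_V\|_\mu^2$, and the variable
\[
Y=\max_{V\in\cV}\Big\{\tfrac14\big(\ell(V)-\ell(U)\big)+cT\|G_V\|_\mu^2\Big\}
\]
satisfies $\E_\mu e^Y\le|\cV|$. The path law started from $\nu_0$ has relative entropy $\KL(\nu_0|\mu)$ with respect to the stationary one. The variational formula for relative entropy therefore yields $\E Y\le\log|\cV|+\KL(\nu_0|\mu)$.

For each $V\in\cV$ we have $\ell(\hat U)\ge\ell(V)$, so $cT\|G_{\hat U}\|_\mu^2\le Y+\frac14(\ell(U)-\ell(V))$. Let $\nu_t$ be the law of $X_t$. By \eqref{eq:transport} and $\KL(\nu_t|\mu)\le e^{-4t/A}\KL(\nu_0|\mu)$,
\[
\E\big[\ell(U)-\ell(V)\big]=\frac14\int_0^T\|G_V\|_{\nu_t}^2\,\rd t\le\frac T2\|G_V\|_\mu^2+C\,\KL(\nu_0|\mu).
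\]
Combining these bounds proves the lemma.
\end{proof}

\begin{lem}[Decoupling]\label{lem:decouple}
There is a constant $q\in[4,\infty)$ such that for every $U\in\cU_N$ there is $v_U\in\cB$ with the following properties. Let $v\in\cB$, $\delta=\sup|\nabla v-\nabla v_U|$ and $V(x)=\sum_iv(x_i)$. Then:
\begin{itemize}
\item[(a)] $\|\nabla U-\nabla V\|_{\mu_U}^2\le C(1+N\delta^2)$;
\item[(b)] if $\delta\le N^{-1/2}$, then $\|f\|_{\mu_U}\le C\|f\|_{L^q(\mu_V)}$ for every measurable $f$.
\end{itemize}
\end{lem}

\begin{proof}
For a probability measure $m$ on $\T^d$, let $v_m(x_1)=\int D_1U(x_1,y)\,m^{\otimes(N-1)}(\rd y)$. Then $v_m\in\cB$. The map that sends $m$ to the probability measure proportional to $e^{-v_m}$ is weakly continuous, so it has a fixed point $m$ by the Schauder--Tychonoff theorem. Put $v_U=v_m$ and $V_U=\sum_iv_U(x_i)$.

Under $m^{\otimes N}$, the conditional mean of $\nabla_1U$ given $x_1$ is $\nabla v_U(x_1)$. Changing one other particle changes $\nabla_1U$ by at most $C/N$. The Efron--Stein inequality bounds the conditional variance by $C/N$. Summing over the particles,
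\[
\FI(m^{\otimes N}|\mu_U)=\|\nabla U-\nabla V_U\|_{m^{\otimes N}}^2\le C.
\]
By \eqref{eq:transport}, $\|\nabla U-\nabla V_U\|_{\mu_U}\le C$, and (a) follows.

For (b), let $h=\rd\mu_U/\rd\mu_V$ and $G=\nabla\log h=\nabla V-\nabla U$. Let $\beta=\min\{1,(4dLA)^{-1}\}$, $Z=\int h^{1+\beta}\,\rd\mu_V$ and $\nu=Z^{-1}h^{1+\beta}\mu_V$. Since $\FI(\nu|\mu_U)=\beta^2\|G\|_\nu^2$, inequality \eqref{eq:transport} gives
\[
\|G\|_\nu\le\|G\|_{\mu_U}+\tfrac12\|G\|_\nu.
\]
So $\|G\|_\nu\le C$ by (a). The product measure $\mu_V$ satisfies a log-Sobolev inequality with constant $C$, by bounded perturbation and tensorization. Hence $\KL(\nu|\mu_V)\le C(1+\beta)^2\|G\|_\nu^2\le C$. A direct computation now gives
\[
\log Z=\beta\,\KL(\nu|\mu_V)-(1+\beta)\KL(\nu|\mu_U)\le C.
\]
H\"older's inequality proves (b) with $q=2(1+\beta)/\beta$.
\end{proof}

\subsection{Metric entropy of symmetric potentials}\label{sec:entropy}

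In this subsection we fix $v\in\cB$ and the probability measure $m\propto e^{-v}$. We write $\|\cdot\|_p$ for the norm of $L^p(m^{\otimes N})$, and only use $2\le p\le2q$, with $q$ from Lemma~\ref{lem:decouple}.

\begin{lem}[Entropy bound]\label{lem:entropy}
There is a constant $M_0$ such that, for $\eps>0$ and $M\ge M_0$, the set $\cS_N$ has a partition into at most
\[
\exp\Big(C\sum_{k=1}^r(\eps^2N^{k-1})^{-kd/(2s)}+e^{CM}\Big)
\]
classes, within each of which $\|\nabla U-\nabla U'\|_q^2\le CN(\eps^2+N^{-r}M^{-r-2s/d})$.
\end{lem}

The proof needs some preparation. If $(E_i)_{i\in B}$ are commuting conditional expectations on a probability space and $E_B$ is their product, then
\begin{equation}\label{eq:es}
\|f-E_Bf\|_{L^p}^2\le C\sum_{i\in B}\|f-E_if\|_{L^p}^2.
\end{equation}
Indeed, $f-E_Bf$ is the sum of the reversed martingale differences $E_{\{j\in B:j<i\}}(f-E_if)$, and we apply the inequalities of Burkholder and Minkowski.

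From now on $E_i$ denotes integration of $x_i$ against $m$, and $\Delta_S=\prod_{i\in S}(\Id-E_i)$. For an index set $B$, let
\[
R_j^B=\sum_{S\subset B,\ |S|\ge j}\Delta_SE_{B\setminus S}
\]
be the projection onto the Hoeffding components of order at least $j$. We have $R_0^B=\Id$. For $j\ge1$ and $i\in B$ we have $E_BR_j^B=0$ and $\Delta_{\{i\}}R_j^B=R_{j-1}^{B\setminus\{i\}}\Delta_{\{i\}}$. Applying \eqref{eq:es} $j$ times gives
\begin{equation}\label{eq:hoeff}
\|R_j^Bf\|_p^2\le C\sum_{S\subset B,\ |S|=j}\|\Delta_Sf\|_p^2,\qquad j\le r.
\end{equation}

Let $I=\{2,\dots,N\}$, and let $b$ be one of the $d$ coordinates of $\nabla_1U$, where $U\in\cS_N$. Write $D_S=\prod_{i\in S}D_i$. By \eqref{eq:class}, for $S\subset I$ with $|S|\le r$,
\begin{equation}\label{eq:bsmooth}
D_Sb\text{ has $C^s$ norm at most $LN^{-|S|}$ in the variables $(x_1,x_S)$},
\end{equation}
uniformly in the other variables. Since $\Delta_S=\Delta_SD_S$, the same holds for $\Delta_Sb$ up to a factor $2^r$. The normalized remainder $g_U=N^{r/2}R_r^Ib$ satisfies
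\begin{equation}\label{eq:gbound}
\|g_U\|_{2q}+\|\nabla g_U\|_2\le C.
\end{equation}
For $g_U$ and $\nabla_1g_U$ this follows directly from \eqref{eq:hoeff} and \eqref{eq:bsmooth}. For $i\in I$, use $\nabla_iR_r^Ib=R_{r-1}^{I\setminus\{i\}}\nabla_iD_ib$. Its squared $L^2$ norm is at most $CN^{r-1}N^{-2r}$, and we sum over $i$.

Let $P_t$ be the semigroup with generator $\Delta-\nabla v\cdot\nabla$ on $L^2(m)$. Let $\phi_0=1,\phi_1,\dots$ be an orthonormal eigenbasis, with $P_t\phi_j=e^{-\lambda_jt}\phi_j$ and $0=\lambda_0<\lambda_1\le\cdots$. Since $|v|\le L$, comparison with the Laplacian through the min-max principle gives $\lambda_j\ge cj^{2/d}$.

\begin{lem}[Counting symmetric modes]\label{lem:count}
Let $M\ge1$ and $w_j=\log(1+\lambda_jM^{-2/d})$. The number of finite multisets $\{j_1,j_2,\dots\}$ of positive integers with $\sum_iw_{j_i}\le2r\log(2r)M$ is at most $e^{CM}$.
\end{lem}

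\begin{proof}
The sum of $\exp(-d\sum_iw_{j_i})$ over all multisets is $\prod_{j\ge1}(1-e^{-dw_j})^{-1}$. So the number in question is at most $e^{CM}$ times this product. The logarithm of the product is at most
\[
\sum_{j\ge1}f(j/M)\le M\int_0^\infty f(z)\,\rd z,\qquad f(z)=-\log\big(1-(1+cz^{2/d})^{-d}\big),
\]
because $f$ is decreasing. The integral is finite, since $f$ has a logarithmic singularity at $0$ and is $O(z^{-2})$ at infinity.
\end{proof}

Truncating an eigenfunction expansion would control the remainder in $L^2$, but Lemma~\ref{lem:decouple} requires $L^q$. We therefore build a filter out of Markov operators. Let $1\le u\le M$. Assign the indices $i\in I$ independently and uniformly to $r$ blocks $B_1,\dots,B_r$. Independently, give them i.i.d.\ Gamma times $t_i$ with shape $u/M$ and rate $M^{2/d}$. Let $P_B$ apply $P_{t_i}$ in the variable $x_i$ for each $i\in B$, and define
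\[
H_u=\mathbf E\prod_{l=1}^r(\Id-P_{B_l}),
\]
where $\mathbf E$ averages over the blocks and the times. The blocks ensure that only differences in $r$ distinct particles occur.

\begin{lem}[Filter bound]\label{lem:filter}
Put $\eta=M^{-r/2-s/d}$. For $U\in\cS_N$ and $1\le u\le M$, we have $\|H_ug_U\|_{2q}\le Cu^{r/2}\eta$.
\end{lem}

\begin{proof}
A function that depends on fewer than $r$ of the variables $(x_i)_{i\in I}$ is fixed by some $P_{B_l}$. Hence $H_ug_U=N^{r/2}H_ub$.

Fix the blocks and the times, and put $p=2q$. Let $Y_1\sim m$. For $i\in I$, let $(Y_i,Y_i')$ be the positions at times $0$ and $t_i$ of a stationary diffusion with semigroup $P_t$. Take all these objects independent. By reversibility, the swap $\mathsf S_i$ of $Y_i$ and $Y_i'$ preserves their joint law. With $\mathsf S_B=\prod_{i\in B}\mathsf S_i$,
\[
\prod_l(\Id-P_{B_l})b\,(Y)=\E\Big[\prod_l(\Id-\mathsf S_{B_l})b(Y)\,\Big|\,Y\Big].
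\]
The operators $\bar E_i=(\Id+\mathsf S_i)/2$ are commuting conditional expectations, and $\Id-\mathsf S_B=(\Id-\mathsf S_B)(\Id-\bar E_B)$. So \eqref{eq:es} gives $\|(\Id-\mathsf S_B)f\|_{L^p}^2\le C\sum_{i\in B}\|(\Id-\mathsf S_i)f\|_{L^p}^2$. Using this once for each block,
\[
\Big\|\prod_l(\Id-P_{B_l})b\Big\|_p^2\le C\sum_{i_1\in B_1,\dots,i_r\in B_r}\Big\|\prod_l(\Id-\mathsf S_{i_l})b(Y)\Big\|_{L^p}^2.
\]
Each function on the right is an $r$-fold difference of $D_{\{i_1,\dots,i_r\}}b$. Apply \eqref{eq:bsmooth} with one derivative in each of the $s$ variables that have the smallest displacement. This is where $s\le r$ is used. We obtain
\[
\Big|\prod_l(\Id-\mathsf S_{i_l})b(Y)\Big|\le CN^{-r}\prod_l\dist(Y_{i_l},Y_{i_l}')^{s/r}.
\]
The drift and the diameter of the torus are bounded, so $\|\dist(Y_i,Y_i')\|_{L^p}\le C\sqrt{t_i}$. By independence,
\[
\Big\|\prod_l(\Id-P_{B_l})b\Big\|_p^2\le CN^{-2r}\prod_l\sum_{i\in B_l}t_i^{s/r}.
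\]
With $z=u/M\le1$, we have $\mathbf Et_i^{s/r}=M^{-2s/(dr)}z\,\Gamma(z+s/r)/\Gamma(z+1)\le CzM^{-2s/(dr)}$. Averaging over the blocks and the times gives $\|H_ub\|_p^2\le CN^{-r}z^rM^{-2s/d}=CN^{-r}u^r\eta^2$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:entropy}]
By symmetry and Minkowski's inequality, $\|\nabla U-\nabla U'\|_q^2$ is at most $N$ times the sum of $\|b-b'\|_q^2$ over the $d$ coordinates. It suffices to treat one coordinate and take the common refinement of the partitions.

\emph{Step 1: the first $r$ terms.} Hoeffding's decomposition reads
\[
b=\sum_{k=1}^{r}\ \sum_{S\subset I,\ |S|=k-1}b_k(x_1,x_S)+N^{-r/2}g_U,\qquad b_k(x_1,x_S)=\Delta_SE_{I\setminus S}b.
\]
By \eqref{eq:bsmooth}, $N^{k-1}b_k$ lies in a fixed ball of $C^s(\T^{kd})$. Partition this ball into sets of uniform diameter at most $\eps N^{(k-1)/2}$. The logarithm of the number of sets is at most $C(1+(\eps^2N^{k-1})^{-kd/(2s)})$. If the kernels of $U$ and $U'$ lie in the same set, then \eqref{eq:hoeff} with $j=k-1$ gives
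\[
\Big\|\sum_{|S|=k-1}(b_k-b_k')(x_1,x_S)\Big\|_q^2\le CN^{k-1}\sup|b_k-b_k'|^2\le C\eps^2.
\]

\emph{Step 2: partition of the remainders.} Put $\vartheta=1/(q-1)$, so that $\|f\|_q\le\|f\|_2^\vartheta\|f\|_{2q}^{1-\vartheta}$, and put $\gamma=(r/2+s/d+1)/\vartheta$. Divide the basis functions $\phi_{j_1}\otimes\dots\otimes\phi_{j_N}$ into three groups. One is \emph{high} if $\sum_{i=1}^N\lambda_{j_i}>M^{2\gamma}$. It is \emph{low} if it is not high and $\sum_{i\in I}w_{j_i}\le2r\log(2r)M$. Otherwise it is \emph{middle}.

The function $g_U$ is symmetric in $(x_i)_{i\in I}$. By Lemma~\ref{lem:count}, its low part lies in a space of dimension at most $CM^{\gamma d}e^{CM}$. By \eqref{eq:gbound}, it lies in a ball of radius $C$ there. A volume argument partitions this ball into at most $\exp(e^{CM})$ sets of $L^2$ diameter at most $M^{-\gamma}$. Let $g=g_U-g_{U'}$, where the two low parts lie in the same set. By \eqref{eq:gbound},
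\begin{equation}\label{eq:lowhigh}
\|g_{\rm low}\|_2+\|g_{\rm high}\|_2\le CM^{-\gamma}.
\end{equation}
It remains to show that $\|g\|_q\le C\eta$.

\emph{Step 3: the middle modes.} The operator $H_u$ is diagonal in our basis, with eigenvalues
\[
\chi_u=\mathbf E\prod_{l=1}^r\Big(1-\exp\Big(-\sum_{i\in B_l}t_i\lambda_{j_i}\Big)\Big)\in[0,1].
\]
Also $\mathbf Ee^{-t_i\lambda_j}=e^{-uw_j/M}$. For a middle mode, $w_{j_i}\le\log(1+M^{2\gamma})\le\sqrt M$ once $M_0$ is large. So for $1\le u\le\sqrt M$, using $1-e^{-z}\ge z/2$ on $[0,1]$,
\[
1-\chi_u\le r\prod_{i\in I}\Big(1-\frac{1-e^{-uw_{j_i}/M}}r\Big)\le r\exp\Big(-\frac u{2rM}\sum_{i\in I}w_{j_i}\Big)\le r(2r)^{-u}\le2^{-u}.
\]
Taking $u=1$ and using Lemma~\ref{lem:filter}, we get $\|g_{\rm middle}\|_2\le2\|H_1g\|_2\le C\eta$. Together with \eqref{eq:lowhigh}, this gives
\begin{equation}\label{eq:l2}
\|g-H_ug\|_2\le C(2^{-u}\eta+M^{-\gamma}),\qquad1\le u\le\sqrt M.
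\end{equation}

\emph{Step 4: from $L^2$ to $L^q$.} Let $u_*$ be the largest power of two not exceeding $\sqrt M$. With $u$ running over the powers of two,
\[
g=H_1g+\sum_{1\le u<u_*}(H_{2u}-H_u)g+(g-H_{u_*}g).
\]
The first term has $L^q$ norm at most $C\eta$. For the others, interpolate between \eqref{eq:l2} and the $L^{2q}$ bounds in Lemma~\ref{lem:filter} and \eqref{eq:gbound}. Since $u^{r/2}\eta\le1$ and $M^{-\gamma\vartheta}=\eta/M$,
\[
\|(H_{2u}-H_u)g\|_q\le C\big(2^{-\vartheta u}u^{r/2}+M^{-1}\big)\eta,\qquad\|g-H_{u_*}g\|_q\le C\big(2^{-\vartheta u_*}+\eta/M\big).
\]
There are at most $\log_2M$ terms in the sum, and $u_*\ge\sqrt M/2$. Hence $\|g\|_q\le C\eta$. The common refinement of the partitions in Steps 1 and 2 has the required properties.
\end{proof}

\subsection{Lower bounds}\label{sec:lower}

In this subsection $\|\cdot\|_p$ is the norm of $L^p(\leb)$, and $\mathbb P_U$ is the stationary path law for the potential $U$. We use Fano's inequality in the following form~\cite{Tsy}. Suppose that $n\ge16$ laws each have relative entropy at most $\frac14\log n$ with respect to a common law. Then every rule for identifying the true one has average error probability at least $1/2$.

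\begin{lem}\label{lem:small}
There is $L_0=L_0(d)>0$ such that \eqref{eq:class} with $L\le L_0$ implies \eqref{eq:lsi} with $A=1$.
\end{lem}

\begin{proof}
Let $\mathcal N:\R^{Nd}\to\X$ apply the standard normal distribution function to each coordinate. Then $\mu_U$ is the image under $\mathcal N$ of the Gibbs measure of $|z|^2/2+U(\mathcal N(z))$. The Hessian of $U\circ\mathcal N$ has norm at most $\|\nabla^2U\|+\max_j|\partial_jU|\le(2d+1)L_0$, which is at most $1/2$ for small $L_0$. The Bakry--\'Emery criterion gives the log-Sobolev constant $4$ on $\R^{Nd}$. The map $\mathcal N$ is $(2\pi)^{-1/2}$-Lipschitz, so $\mu_U$ has constant $4/(2\pi)<1$.
\end{proof}

The loss depends on the true potential through $\mu_U$. The next lemma deals with this.

\begin{lem}\label{lem:sep}
Suppose that $\KL(\nu|\mu)\le A$, $\KL(\nu|\mu')\le A$ and $\nu(|G-G'|^2\ge t)\ge p>0$. Then every vector field $F$ satisfies $\max(\|F-G\|_\mu^2,\|F-G'\|_{\mu'}^2)\ge c(p,A)\,t$.
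\end{lem}

\begin{proof}
One of the sets $\{|F-G|^2\ge t/4\}$ and $\{|F-G'|^2\ge t/4\}$ has $\nu$-measure at least $p/2$. Say it is the first, and call it $O$. The inequality $\nu(O)\log(1/\mu(O))\le\KL(\nu|\mu)+\log2$ bounds $\mu(O)$ from below.
\end{proof}

\begin{lem}[Cubes of potentials]\label{lem:cube}
For each $B\ge1$ there is $c_B>0$ with the following property. Suppose that $U_\theta=\sum_{l=1}^J\theta_lu_l\in\cU_N$ for all $\theta\in\{\pm1\}^J$. Let $\Sigma$ be the Gram matrix of the $\nabla u_l$ in $L^2(\leb)$, and let $\rho=\tr\Sigma>0$. If
\[
\max_\theta\|\nabla U_\theta\|_4^2\le\min(1,B\rho)\qquad\text{and}\qquad\|\Sigma\|\le c_B\min(\rho,1/T),
\]
then $\cR(N,T)\ge c_B\rho/N$.
\end{lem}

\begin{proof}
Put $n=\rho/\|\Sigma\|\ge1/c_B$. For independent uniform $\theta,\theta'$, the quadratic form $\|\nabla U_\theta-\nabla U_{\theta'}\|_2^2=(\theta-\theta')^\top\Sigma(\theta-\theta')$ has mean $2\rho$. By the Hanson--Wright inequality~\cite[Theorem 6.2.1]{Ver}, it is less than $\rho$ with probability at most
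\[
2\exp\big(-c\min(\rho^2/\tr\Sigma^2,\ \rho/\|\Sigma\|)\big)\le2e^{-cn}.
\]
For small $c_B$, random sampling and a union bound give a set $\Theta$ with $\log|\Theta|\ge cn$ and $|\Theta|\ge16$ on which all these squared distances are at least $\rho$.

For distinct $\theta,\theta'\in\Theta$, the Paley--Zygmund inequality gives $\leb(|\nabla U_\theta-\nabla U_{\theta'}|^2\ge\rho/2)\ge1/(64B^2)$. Write $\mu_\theta=\mu_{U_\theta}$. We have $\FI(\leb|\mu_\theta)=\|\nabla U_\theta\|_2^2\le1$, so $\KL(\leb|\mu_\theta)\le A$. By Lemma~\ref{lem:sep}, for any $F$ there is at most one $\theta\in\Theta$ with $\|F-\nabla U_\theta\|_{\mu_\theta}^2<c(B)\rho$. So every estimator yields a rule for identifying $\theta$, and its squared error is at least $c(B)\rho$ whenever that rule fails.

By \eqref{eq:transport}, $\|\nabla U_\theta\|_{\mu_\theta}\le C\|\nabla U_\theta\|_2$. Girsanov's theorem and the log-Sobolev inequality for $\leb$ then give
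\begin{equation}\label{eq:klpath}
\KL(\mathbb P_{U_\theta}|\mathbb P_0)=\KL(\mu_\theta|\leb)+\frac T4\|\nabla U_\theta\|_{\mu_\theta}^2\le\frac T2\|\nabla U_\theta\|_{\mu_\theta}^2.
\end{equation}
This is at most $CBT\rho\le CBc_Bn$. For small $c_B$, Fano's inequality applies.
\end{proof}

Fix $\psi\in C_c^\infty((0,1)^d)$ with $\int\psi=0$ and $\int\psi^2=1$. For an integer $K$, put $M=K^d$. Let $\psi_1,\dots,\psi_M$ be the translates of $\psi(K\,\cdot)$ to the $M$ cells of the grid of mesh $1/K$. Below, $a_0$ is a small constant and $K_0$ is a large constant.

\begin{lem}[The $k$-body terms]\label{lem:kbody}
If $1\le k\le r$, $T\ge1$ and $NT\ge N^{k-1}$, then $\cR(N,T)\ge c\eps_k^2$.
\end{lem}

\begin{proof}
Let $K=\max(K_0,\lceil(TN^{2-k})^{1/(2s+kd)}\rceil)$. For each set $l=\{j_1<\dots<j_k\}$ of $k$ cells, put
\[
u_l(x)=a_0K^{-s-1}N^{1-k}\sum_{i_1,\dots,i_k\text{ distinct}}\psi_{j_1}(x_{i_1})\cdots\psi_{j_k}(x_{i_k}).
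\]
There are $J=\binom Mk\asymp K^{kd}$ such sets. Each $U_\theta=\sum_l\theta_lu_l$ has the form \eqref{eq:kbody}, with a kernel $w$ that is a sum of bumps with disjoint supports. Hence $\|w\|_{C^{s+1}}\le Ca_0$ and $\sup|\nabla w|\le Ca_0K^{-s}$. By Lemma~\ref{lem:small}, $U_\theta\in\cU_N$ for small $a_0$.

Suppose first that $k\ge2$. The $\psi_j$ have mean zero and disjoint supports, so the gradients of distinct products in the sums above are orthogonal. Thus $\Sigma=(\rho/J)\Id$ with $\rho\asymp a_0^2N^{2-k}K^{-2s}$. The function $\nabla_1U_\theta$ has Hoeffding order exactly $k-1$ in $(x_i)_{i\in I}$. So \eqref{eq:hoeff} with $v=0$ gives
\[
\|\nabla U_\theta\|_4^2\le N\|\nabla_1U_\theta\|_4^2\le Ca_0^2N^{2-k}K^{-2s}\le B\rho,
\]
with $B$ independent of $a_0$ and $K_0$. Also $\rho\le Ca_0^2$ and $T\|\Sigma\|\le Ca_0^2$. For large $K_0$ and small $a_0$, Lemma~\ref{lem:cube} gives $\cR\ge cN^{1-k}K^{-2s}\ge c\eps_k^2$.

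For $k=1$ we have $U_\theta=\sum_iv_\theta(x_i)$ and $\mu_\theta=m_\theta^{\otimes N}$, where $m_\theta$ has density at least $c$. Let $Z\sim\mu_\theta$ be independent of the path. The risk of $\hat F$ equals
\[
\frac1N\sum_{i=1}^N\E\int|\hat F_i(z,Z_{-i})-\nabla v_\theta(z)|^2\,m_\theta(\rd z),
\]
where $z$ occupies the $i$-th position. In the $i$-th term, $\hat F_i(\cdot,Z_{-i})$ is an estimator of $\nabla v_\theta$ from the path and $Z_{-i}$. As in \eqref{eq:klpath}, the law of these data has relative entropy at most $CNTa_0^2K^{-2s}\le Ca_0^2M$ with respect to their law for the zero potential. The Varshamov--Gilbert bound~\cite{Tsy} gives $e^{cM}$ sign vectors at mutual Hamming distance at least $M/8$. For these, $\int|\nabla v_\theta-\nabla v_{\theta'}|^2\,\rd z\ge ca_0^2K^{-2s}$. By Fano's inequality, the average of each term over these vectors is at least $cK^{-2s}\ge c\eps_1^2$.
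\end{proof}

For the last term of $\Psi$ we need exponentially many perturbations that can be added with arbitrary signs at no cost in smoothness. Softmax weights have this property. Given signs $\sigma_{lj}$ for $l\le J$ and $j\le M$, and a threshold $\tau$, define
\begin{equation}\label{eq:softmax}
z_j(x)=\sqrt{\frac MN}\sum_{i=1}^N\psi_j(x_i),\qquad h_l=\sum_{j=1}^M\sigma_{lj}z_j,\qquad p_l=\frac{e^{h_l}}{e^\tau+\sum_{l'}e^{h_{l'}}}.
\end{equation}
The next lemma says that, on a set of configurations of measure bounded below, a few weights carry a fixed share of the mass, while each individual weight is rarely among them.

\begin{lem}[Condensation]\label{lem:rem}
If $K\ge K_0$ and $M=K^d\le N$, then $J$, $\tau$ and $\sigma$ can be chosen so that
\[
\sum_l\|p_l\|_2^2\ge c,\qquad\max_l\int p_l\,\rd\leb\le e^{-cM},\qquad\sum_l\|\nabla p_l\|_2^2\ge cMK^2.
\]
\end{lem}

\begin{proof}
Under $\leb$ we have $\E z_j^2=1$ and $\E z_j^4\le3+(M/N)\int\psi^4\le C$. By the Paley--Zygmund inequality, $\leb(|z_j|\ge1/2)\ge2c_1$ for a constant $c_1>0$. Call $x$ \emph{good} if $|z_j|\ge1/2$ for at least $c_1M$ indices $j$, and $\sum_jz_j^2\le2M/c_1$. The first condition holds with probability at least $c_1$, and the second fails with probability at most $c_1/2$. So the good set has measure at least $c_1/2$.

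Take $J=\lceil2^{\beta M}\rceil$ and $\tau=\beta M/8$, where $\beta\le c_1$ is a small constant and $K_0$ is large in terms of $\beta$. Fix a good $x$, and let the $\sigma_{lj}$ be independent uniform signs.

Choose $n=\lfloor\beta M/2\rfloor$ indices with $|z_j|\ge1/2$. If $\sigma_{lj}z_j>0$ for all of them and the rest of the sum is nonnegative, then $h_l\ge n/2\ge\tau$. This has probability at least $2^{-n-1}\ge1/J$. So with probability at least $1/2$ some $h_l$ is at least $\tau$, and then $\sum_lp_l\ge1/2$. Hence
\begin{equation}\label{eq:mass}
\E_\sigma\sum_lp_l\ge1/4.
\end{equation}

Next, as a function of $h_l$ alone, $p_l$ is a translate of the logistic function. Its derivative is $p_l(1-p_l)$, and the logarithm of this derivative is $1$-Lipschitz. Fix all signs except $\sigma_{lj}$, and let $p^+\ge p^-$ be the two resulting values of $p_l$. The average of $\sigma_{lj}z_jp_l$ over $\sigma_{lj}$ is $\frac12|z_j|(p^+-p^-)\ge0$. If $|z_j|\ge1/2$, integrating the derivative over a unit interval at either endpoint gives $p^+-p^-\ge\frac12p^\pm(1-p^\pm)$. Summing over $l$ and $j$,
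\[
\frac{c_1M}8\,\E_\sigma\sum_lp_l(1-p_l)\le\E_\sigma\sum_lp_lh_l\le\E_\sigma\max_l|h_l|\le\Big(2\log(2J)\sum_jz_j^2\Big)^{1/2}\le C\sqrt\beta\,M.
\]
For small $\beta$, this and \eqref{eq:mass} give $\E_\sigma\sum_lp_l^2\ge1/8$. Integrating over the good set, we find signs for which the first claim holds. We fix these signs.

The variable $h_l$ is a sum of $N$ independent centred terms bounded by $\sqrt{M/N}\sup|\psi|$. For $0\le t\le1$ we have $p_l\le\min(1,e^{h_l-\tau})\le e^{t(h_l-\tau)}$. Hoeffding's lemma gives
\[
\int p_l\,\rd\leb\le\exp\big(-t\beta M/8+t^2M\sup|\psi|^2/2\big)\le e^{-c_2M}
\]
for a suitable $t$ and a constant $c_2>0$. This is the second claim.

The Gram matrix of the $p_l$ has nonnegative entries. Since $\sum_lp_l\le1$, its row sums are at most $e^{-c_2M}$, and so is its spectral norm. Therefore $\sum_l\langle f,p_l\rangle^2\le e^{-c_2M}$ whenever $\|f\|_2=1$. Let $M'=\beta'M$ for a small constant $\beta'$. Let $\Pi$ project onto the symmetric functions spanned by eigenfunctions of $-\Delta$ on $\X$ with eigenvalue at most $\Lambda=(M')^{1+2/d}$. Apply Lemma~\ref{lem:count} with $v=0$ and $M'$ in place of $M$. Since $\log(1+z)\le z$, the rank of $\Pi$ is at most $e^{CM'}$. Thus $\sum_l\|\Pi p_l\|_2^2\le e^{CM'-c_2M}\le e^{-c_2M/2}$. The $p_l$ are symmetric, so for large $K_0$,
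\[
\sum_l\|\nabla p_l\|_2^2\ge\Lambda\sum_l\big(\|p_l\|_2^2-\|\Pi p_l\|_2^2\big)\ge cM^{1+2/d}=cMK^2.\qedhere
\]
\end{proof}

\begin{lem}[The logarithmic term]\label{lem:floor}
There are constants $c_0,N_0$ such that $\cR(N,T)\ge cN^{-r}(\log NT)^{-r-2s/d}$ for $N\ge N_0$ and $1\le T\le e^{c_0N}$.
\end{lem}

\begin{proof}
Let $K$ be the least integer with $K^d\ge C_1\log NT$, where $C_1$ is a large constant fixed below. Then $K\ge K_0$ and $M\le2^dC_1\log NT$. Once $C_1$ is fixed, we choose $c_0$ and $N_0$ so that $M\le N$. Take the weights of Lemma~\ref{lem:rem}, and put
\[
\kappa=\sqrt{M/N},\qquad\omega=a_0N^{-r}\kappa^{-r-1}K^{-s-1},\qquad u_l=\omega p_l.
\]

We first check that $U_\theta=\sum_l\theta_lu_l\in\cU_N$. We have $U_\theta=\omega\Phi(\sum_i\varphi(x_i))$, where $\varphi=\kappa(\sum_j\sigma_{lj}\psi_j)_{l\le J}$ and $\Phi(h)=\sum_l\theta_le^{h_l}/(e^\tau+\sum_le^{h_l})$. Give $\R^J$ the maximum norm. The bumps have disjoint supports, so $\partial^\alpha\varphi$ has norm at most $C\kappa K^{|\alpha|}$. Extend vectors in $\R^J$ by a zero coordinate with index $0$, and let $p_0=1-\sum_lp_l$. Then $\Phi^{(n)}(h)[y_1,\dots,y_n]$ is the joint cumulant of $\theta,y_1,\dots,y_n$ under $(p_0,\dots,p_J)$. So the norm of $\Phi^{(n)}$ is bounded in terms of $n$ alone. Differentiating \eqref{eq:diff} and using $\kappa\le1\le N\kappa$, we get for $k\le r+1$ and $|\alpha|\le s+1$,
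\[
|\partial^\alpha D_1\cdots D_kU_\theta|\le C\omega\kappa^kK^{s+1}=Ca_0N^{1-k}(N\kappa)^{k-r-1}\le Ca_0N^{1-k}.
\]
By Lemma~\ref{lem:small}, $U_\theta\in\cU_N$ for small $a_0$.

Now put $\rho_0=\omega^2MK^2=a_0^2N^{1-r}M^{-r-2s/d}\le a_0^2$. From $\nabla p_l=p_l(\nabla h_l-\sum_{l'}p_{l'}\nabla h_{l'})$ and $|\nabla h_l|^2\le CMK^2$, we get $|\nabla u_l|\le C\sqrt{\rho_0}\,p_l$. Hence $|\nabla U_\theta|^2\le C\rho_0$ everywhere. Bounding $\|\Sigma\|$ by its largest absolute row sum and using Lemma~\ref{lem:rem},
\[
\|\Sigma\|\le C\rho_0\max_l\int p_l\,\rd\leb\le C\rho_0e^{-cM},\qquad\rho=\tr\Sigma\ge c\rho_0.
\]
The constants here do not depend on $C_1$ or $a_0$, and $e^{-cM}\le(NT)^{-cC_1}$. So for large $C_1$ and small $a_0$, Lemma~\ref{lem:cube} gives $\cR\ge c\rho_0/N$, which is the claim.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:meta}]
Let $y$ and $y'$ be the averages over the particles of $\cos(2\pi x_{i,1})$ and $\sin(2\pi x_{i,1})$. Let $\chi:\R\to[0,1]$ be smooth, equal to $0$ on $(-\infty,0]$ and to $1$ on $[1/4,\infty)$. Put
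\[
U_\circ=-12Ny^2,\qquad U_\pm=U_\circ\pm\sqrt N\chi(y)y'.
\]
By \eqref{eq:diff}, $U_\pm\in\cS_N$ for large $L$. Write $\mu_\circ,\mu_\pm$ for the Gibbs measures. All cosines are at least $1/2$ on a set of volume $3^{-N}$, so $\mu_\circ(|y|\le1/4)\le3^Ne^{3N/4-3N}\le e^{-N}$. By symmetry, the sets $\{y>1/4\}$ and $\{y<-1/4\}$ each have $\mu_\circ$-measure at least $1/3$.

Under $\mu_\circ$, given the cosines, the sines have independent uniform signs. Hence $\rd\mu_\pm/\rd\mu_\circ=Z^{-1}e^{\mp\sqrt N\chi(y)y'}$ with the same $Z\in[1,e^{1/2}]$ for both signs, and $\KL(\mu_\circ|\mu_\pm)=\log Z\le1/2$. On $\{y>1/4\}$ we have $|\nabla U_+-\nabla U_-|^2\ge16\pi^2y^2\ge1$. Lemma~\ref{lem:sep} gives, for every $F$,
\begin{equation}\label{eq:two}
\|F-\nabla U_+\|_{\mu_+}^2+\|F-\nabla U_-\|_{\mu_-}^2\ge c.
\end{equation}

Let $\Omega$ be the event that $y(X_t)<0$ for all $t\le T$. On $\Omega$, both $\mathbb P_{U_+}$ and $\mathbb P_{U_-}$ equal $Z^{-1}\mathbb P_{U_\circ}$. The function $f=\chi(y+1/4)$ satisfies $|\Delta f-\nabla U_\circ\cdot\nabla f|\le C\mathbf 1_{\{|y|\le1/4\}}$. By Dynkin's formula and stationarity, the $\mathbb P_{U_\circ}$-probability of starting in $\{y<-1/4\}$ and reaching $\{y=0\}$ by time $T$ is at most $CTe^{-N}$. So $\mathbb P_{U_\circ}(\Omega)\ge1/6$ when $T\le ce^N$. Integrating \eqref{eq:two} with $F=\hat F$ over $\Omega$ shows that the risks at $U_+$ and $U_-$ add up to at least $c/N$.
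\end{proof}

\end{document}
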